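\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Defn}{Definition}
\newtheorem{Fact}{Fact}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OFU}{\mathrm{OFU}^{R}}

\title{Regularized OFU is Almost LinUCB: a Short Regret Proof\\
for Neural Tangent Kernel Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized optimism in face of uncertainty (ROFU) is a contextual bandit
algorithm that obtains its exploration bonus from a penalized optimization
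problem. Its main guarantee is $\tilde O(\sqrt T)$ regret with a deep ReLU
network of polynomial width. The existing proof adapts the analysis of
NeuralUCB, which in turn rests on the perturbation theory of deep networks.
In this paper, we give a short proof that assumes neither. We use the fact
that a ReLU gate at initialization is a fair coin, and is still a fair coin
after it is flipped. One union bound then controls all activation patterns
near the initial one. Two deterministic recursions show that the network is
almost linear, and it follows that the ROFU index is within $1/(2T)$ of a
LinUCB index. The width remains polynomial in the depth, and the proof also
covers training that stops before reaching a stationary point.
\end{abstract}

\section{Introduction}

In a contextual bandit, an agent must learn an unknown reward function from
the rewards of its own actions. An optimistic agent does so by adding an
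uncertainty bonus to each estimated reward. For linear rewards this gives
LinUCB, whose analysis is short and well understood
\cite{chu,abbasi}.

For neural networks, NeuralUCB \cite{neuralucb} computes the bonus from the
network's gradients, at the cost of inverting a very large matrix. Zhou, Song,
Zhang, Zhu, Chen and Liu \cite{rofu} introduced ROFU, which instead measures
how far the prediction can be raised against a penalty. Their main theorem
\cite[Theorem 2]{rofu} gives $\tilde O(\sqrt T)$ regret in the neural tangent
kernel (NTK) regime.

However, checking that theorem takes several papers. Its proof compares ROFU
with NeuralUCB and asks the reader to repeat the arguments of
\cite{neuralucb} with a new design matrix. Those arguments build confidence
sets around a trained network whose features change in every round. They rely
on the linearization theorems of \cite{als,caogu}, which are long because the
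width must be polynomial, rather than exponential, in the depth.

In this paper, we replace this chain by a direct argument. Our contributions
are the following.
\begin{itemize}
\item We prove the required linearization from textbook concentration
inequalities. A sign symmetry bounds all the relevant matrix products at once,
before any weight is moved.
\item We compare ROFU with LinUCB on the features at initialization. The
comparison is deterministic and holds for every sequence of actions, so no
confidence set for the trained network is needed.
\item We recover the theorem with an explicit regret bound. The assumption in
\cite{rofu} that gradient descent ends at an exactly stationary point becomes
optional.
\end{itemize}

\section{Preliminary}

We work in the setting of \cite{rofu}, whose model and assumptions are those
of \cite{neuralucb}. Norms are Euclidean or spectral, and
$\|q\|_M^2=q^\top Mq$.

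\begin{Defn}[Contextual bandit]
There are $T$ rounds and $K$ actions. In round $t$ the agent sees an input
$x_{t,a}\in\mathbb R^d$ for each action $a$, chooses $a_t$, and receives
$r_t=h(x_t)+\xi_t$, where $x_t:=x_{t,a_t}$. The unknown function $h$ takes
values in $[0,1]$. Given the agent's randomness, the past and $a_t$, the noise
satisfies $\E e^{\rho\xi_t}\le e^{\rho^2\nu^2/2}$ for all real $\rho$. The
regret is $R_T=\sum_{t\le T}(\max_a h(x_{t,a})-h(x_t))$.
\end{Defn}

The $TK$ inputs are fixed unit vectors, each made of two equal halves. The
network has depth $L\ge2$ and width $m=2n$:
\[
f_\theta(x)=\sqrt m\,W_L\sigma(W_{L-1}\sigma(\cdots\sigma(W_1x))),
\qquad \sigma(z)=z_+=\max(z,0).
\]
At the initial point $\theta_0$ we have $W_l=\diag(B_l,B_l)$ for $l<L$ and
$W_L=(w^\top,-w^\top)$. The entries of the $B_l$ are $\cN(0,2/n)$, those of
$w$ are $\cN(0,1/n)$, and all are independent. Thus $f_{\theta_0}$ vanishes on
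every input. Gradients are computed by backpropagation, with any fixed
$\sigma'(0)\in[0,1]$.

Fix $\lambda,\nu,S>0$ and $\delta\in(0,1)$. After $t$ rounds, ROFU obtains
$\theta_t$ by $J$ gradient steps of size $\beta$, started at $\theta_0$, on
\[
\cL_t(\theta)=\sum_{i\le t}(f_\theta(x_i)-r_i)^2+m\lambda\|\theta-\theta_0\|^2 .
\]
Let $\tilde f_\theta$ be the first-order expansion of $f_\theta$ at
$\theta_t$, and let $\tilde\cL_t$ be $\cL_t$ with $\tilde f$ in place of $f$.
For each input $x$ of round $t+1$, ROFU maximizes
$f_\theta(x)-\eta\mathcal R(\theta)$, where $\eta=1/(2\gamma_t^2)$ and
$\mathcal R(\theta)=(f_\theta(x)-\tilde f_\theta(x))/\eta+\tilde\cL_t(\theta)$.
That is, it computes
\begin{equation}\label{eq:rofu}
\hat\theta=\argmax_\theta\Big\{\tilde f_\theta(x)-\frac{\tilde\cL_t(\theta)}{2\gamma_t^2}\Big\},
\qquad
\OFU_t(x)=f_{\theta_t}(x)+\sqrt{\big(f_{\hat\theta}(x)-f_{\theta_t}(x)\big)_+},
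\end{equation}
and plays an action with the largest index $\OFU_t$. The positive part is the
convention of \cite[Algorithm 2]{rofu}. The factor $\gamma_t$ is that of
\cite[Algorithm 1]{neuralucb}, which has the form
\begin{equation}\label{eq:gamma}
\gamma_t=\sqrt{1+\epsilon_1}\Big(\nu\sqrt{\log\det(\tilde Z_t/\lambda)+\epsilon_2+2\log(1/\delta)}
+\sqrt\lambda S\Big)+\epsilon_3+\kappa_t ,
\end{equation}
with $\tilde Z_t=\lambda I+\frac1m\sum_{i\le t}\nabla f_{\theta_{i-1}}(x_i)\nabla f_{\theta_{i-1}}(x_i)^\top$.
Each $\epsilon_j$ lies between $0$ and $m^{-1/6}\sqrt{\log m}$ times a fixed
polynomial in $T,L,1/\lambda$. The deterministic term $\kappa_t\ge0$ allows
for optimization error. We put $\kappa=\max_t\kappa_t$; in \cite{neuralucb},
$J$ is chosen so that $\kappa\le\sqrt\lambda S$. We need nothing else about
these corrections, and they may all be set to zero.

Finally, we recall the infinite-width NTK matrix. Let
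$\Sigma^{(1)}=\Theta^{(1)}$ be the Gram matrix of the $TK$ inputs. With
$\zeta\sim\cN(0,\Sigma^{(l)})$, define
\[
\Sigma^{(l+1)}_{xx'}=2\,\E[\sigma(\zeta_x)\sigma(\zeta_{x'})],\qquad
\Theta^{(l+1)}_{xx'}=2\,\Theta^{(l)}_{xx'}\,\E[\sigma'(\zeta_x)\sigma'(\zeta_{x'})]+\Sigma^{(l+1)}_{xx'} .
\]
The matrix used in \cite{neuralucb} is $H=(\Theta^{(L)}+\Sigma^{(L)})/2$, and
its effective dimension is
$\tilde d=\log\det(I+H/\lambda)/\log(1+TK/\lambda)$.

\section{Method}

We measure the parameters by $u=\sqrt m(\theta-\theta_0)$ and write
\[
F_x(u)=f_\theta(x),\qquad g_x(u)=\nabla_uF_x(u)=\nabla_\theta f_\theta(x)/\sqrt m,
\qquad \phi_x=g_x(0).
\]
A subscript $i$ on these symbols stands for $x_i$. LinUCB on the fixed
features $\phi_x$, given the data collected by ROFU, would use
\[
V_t=\lambda I+\sum_{i\le t}\phi_i\phi_i^\top,\qquad
\bar u_t=V_t^{-1}\sum_{i\le t}r_i\phi_i,\qquad
\alpha_t=\nu\sqrt{\log\det(V_t/\lambda)+2\log(1/\delta)}+\sqrt\lambda S .
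\]
Let $\Phi$ have the $TK$ features as columns, so that $G=\Phi^\top\Phi$ is the
NTK matrix at initialization. Let $\bh$ list the $TK$ mean rewards. For a
fixed number $\Gamma\ge1$, consider the condition
\begin{equation}\label{eq:K}
G\succ0,\qquad \bh^\top G^{-1}\bh\le S^2,\qquad \log\det(I+G/\lambda)\le\Gamma .
\end{equation}
Since $V_t\preceq\lambda I+\Phi\Phi^\top$ and
$\det(I+\Phi\Phi^\top/\lambda)=\det(I+G/\lambda)$, it implies
\begin{equation}\label{eq:bar}
\log\det(V_t/\lambda)\le\Gamma,\qquad
\alpha_t+\kappa_t\le\bar\gamma:=1+\nu\sqrt{\Gamma+2\log(1/\delta)}+\sqrt\lambda S+\kappa .
\end{equation}

\subsection{Regret analysis}

\textbf{Indices close to LinUCB.}
We begin with the linear analysis. It is the argument of \cite{abbasi},
included for completeness.

\begin{Prop}\label{prop:lin}
For any agent that maximizes an index, the following holds with probability at
least $1-\delta$. Suppose that Eq.~\eqref{eq:K} holds, and that in each round
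$t+1$ the index of every input $x$ is within $1/(2T)$ of
$\ip{\phi_x}{\bar u_t}+\alpha'_t\|\phi_x\|_{V_t^{-1}}$, where
$\alpha_t\le\alpha'_t\le\bar\gamma$. Then
$R_T\le3\bar\gamma\sqrt{T\Gamma}+1$.
\end{Prop}

\begin{proof}
Condition on $\theta_0$ and put $M_t=\sum_{i\le t}\xi_i\phi_i$. For each $q$,
the process $\exp(\ip q{M_t}/\nu-\frac12\sum_{i\le t}\ip q{\phi_i}^2)$ is a
nonnegative supermartingale starting at $1$. So is its average over
$q\sim\cN(0,I/\lambda)$, which equals
$\det(V_t/\lambda)^{-1/2}\exp(\|M_t\|^2_{V_t^{-1}}/(2\nu^2))$. By Ville's
inequality, with probability at least $1-\delta$ this average never exceeds
$1/\delta$. Then $\|M_t\|_{V_t^{-1}}\le\alpha_t-\sqrt\lambda S$ for all $t$.

By Eq.~\eqref{eq:K}, $u^*=\Phi G^{-1}\bh$ satisfies $\ip{\phi_x}{u^*}=h(x)$
and $\|u^*\|\le S$. As $\bar u_t-u^*=V_t^{-1}(M_t-\lambda u^*)$, we get
$|\ip{\phi_x}{\bar u_t}-h(x)|\le\alpha_t\|\phi_x\|_{V_t^{-1}}$. Up to
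$1/(2T)$, the index therefore lies between $h(x)$ and
$h(x)+2\bar\gamma\|\phi_x\|_{V_t^{-1}}$.

Put $s_t=\|\phi_t\|_{V_{t-1}^{-1}}$. Since $h\in[0,1]$ and $\bar\gamma\ge1$,
round $t$ contributes at most $2\bar\gamma\min(1,s_t)+1/T$ to the regret.
Finally,
$\sum_t\min(1,s_t^2)\le2\sum_t\log(1+s_t^2)=2\log\det(V_T/\lambda)\le2\Gamma$,
and the claim follows by Cauchy--Schwarz.
\end{proof}

\noindent\textbf{Regret of ROFU for NTK contextual bandit.}
The next statement is an explicit form of \cite[Theorem 2]{rofu}. That theorem
speaks of the NTK matrix at initialization, while the assumptions it inherits
from \cite{neuralucb} concern $H$. We cover both readings.

\begin{Thm}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let
\[
m\ge Q^C,\quad\text{where } Q=T+K+L+1/\lambda+\log(1/\delta),
\qquad\text{and}\qquad 0<\beta\le\frac{c}{mTL+m\lambda}.
\]
Assume either that $\nabla\cL_t(\theta_t)=0$ for all $t$, as in \cite{rofu},
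or that $J\ge\log m/(\beta m\lambda)$.
\begin{enumerate}
\item[(i)] With probability at least $1-2\delta$, Eq.~\eqref{eq:K} implies that
the regret of ROFU satisfies
\[
R_T\le3\sqrt{T\Gamma}\,\Big(1+\nu\sqrt{\Gamma+2\log(1/\delta)}+\sqrt\lambda S+\kappa\Big)+1 .
\]
\item[(ii)] Suppose also that $H\succeq\lambda_0I\succ0$,
$S^2\ge2\bh^\top H^{-1}\bh$ and $m\ge\lambda_0^{-C}$. Then Eq.~\eqref{eq:K}
holds with probability at least $1-\delta$ for
$\Gamma=1+3\tilde d\log(1+TK/\lambda)$. Hence $R_T\le\tilde O(\sqrt T)$ with
probability at least $1-3\delta$.
\end{enumerate}
\end{Thm}

To see why part (i) should hold, suppose that $F_x(u)=\ip{\phi_x}u$ exactly.
Training then converges to $\bar u_t$, and the maximizer in
Eq.~\eqref{eq:rofu} is $\bar u_t+\gamma_t^2V_t^{-1}\phi_x$. The bonus is
$\gamma_t\|\phi_x\|_{V_t^{-1}}$, as observed in \cite[Theorem 1]{rofu}.
Appendix~\ref{app:main} proves that the network is nearly linear and that this
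computation survives the error. Table~\ref{tab} lists the results that it
replaces. Part (ii) only translates $G$ into $H$. It is proved in
Appendix~\ref{app:H}, the one place where we quote a theorem about neural
networks.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Ingredient & Taken in \cite{rofu} from & Proved here in\\
\midrule
Stability of the gradient & \cite[Theorem 5]{als} & Lemmas \ref{lem:init} and \ref{lem:lin}\\
Taylor remainder, gradient norm & \cite{caogu} & Lemma \ref{lem:lin}\\
Training, changing design matrices & \cite[Lemmas 5.2, B.3]{neuralucb}, adapted & Steps 1--3\\
Confidence sets, regret & \cite[Lemmas 5.2, 5.3]{neuralucb}, adapted & Proposition \ref{prop:lin}\\
\bottomrule
\end{tabular}
\caption{The ingredients of the two proofs.}\label{tab}
\end{table}

\begin{remark}
As in \cite{rofu,neuralucb}, $\tilde O$ hides logarithms and the problem
parameters, including $\tilde d$ and $S$. These two can grow with $T$ for
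unfavourable inputs and rewards \cite{deb}. The bound in (i) shows how they
enter.
\end{remark}

\begin{remark}
The theorem also holds for the constant factor $\gamma_t\equiv\bar\gamma$,
which requires no determinant. In the proof, omit Step~2 and take
$\alpha_t'=\bar\gamma$.
\end{remark}

\section{Related work}

The closest works are \cite{rofu}, which contains the theorem and the exact
computation for linear models, and \cite{neuralucb}. From the latter we take
the interpolating vector $u^*$ and the comparison of gradient descent with
ridge regression. Transferring a kernel bandit analysis to a neural algorithm
is also the strategy of \cite{kassraie,salgia}. Their algorithms use the
initial gradients in the bonus, and their proofs build on the approximation
theory of \cite{caogu,arora}.

Linearization of deep ReLU networks at polynomial width goes back to
\cite{als,zou}. Several of our devices come from these papers: treating the
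forward and backward passes in turn, writing ReLU increments with diagonal
matrices, counting small pre-activations, and splitting coordinates into
groups before taking a net. Bounds like Lemma~\ref{lem:init}(b) also appear
there. They are obtained by expanding the product around the unflipped gates
and combining separate estimates for dense and sparse vectors.

The fair-coin property of the unflipped gates is well known
\cite{als,hanin}. Our shortcut is to apply it directly to the flipped gates,
which removes the expansion. Nearby activation patterns are also controlled in
\cite{buchanan,bartlett}, for perturbations of the input.
Lemma~\ref{lem:lin} has a smaller radius and a weaker rate than
\cite[Theorem 5]{als}. This affects only the degree of the width polynomial,
which \cite{rofu} leaves unspecified.

\section*{Conclusion and future work}

We proved the NTK regret bound for ROFU by showing that its index is uniformly
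close to a LinUCB index, using only elementary facts about the random network.
Like \cite[Theorem 2]{rofu}, our result concerns the exact maximizer in
Eq.~\eqref{eq:rofu}. A guarantee for the few ascent steps used in practice
would require a further argument.

\begin{thebibliography}{99}\small
\bibitem{abbasi} Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari. Improved
algorithms for linear stochastic bandits. NeurIPS, 2011.
\bibitem{als} Z.~Allen-Zhu, Y.~Li and Z.~Song. A convergence theory for deep
learning via over-parameterization. ICML, 2019. arXiv:1811.03962.
\bibitem{arora} S.~Arora, S.~S.~Du, W.~Hu, Z.~Li, R.~Salakhutdinov and
R.~Wang. On exact computation with an infinitely wide neural net. NeurIPS,
2019. arXiv:1904.11955.
\bibitem{bartlett} P.~L.~Bartlett, S.~Bubeck and Y.~Cherapanamjeri.
Adversarial examples in multi-layer random ReLU networks. NeurIPS, 2021.
arXiv:2106.12611.
\bibitem{buchanan} S.~Buchanan, D.~Gilboa and J.~Wright. Deep networks and the
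multiple manifold problem. ICLR, 2021. arXiv:2008.11245.
\bibitem{caogu} Y.~Cao and Q.~Gu. Generalization bounds of stochastic gradient
descent for wide and deep neural networks. NeurIPS, 2019.
\bibitem{chu} W.~Chu, L.~Li, L.~Reyzin and R.~Schapire. Contextual bandits
with linear payoff functions. AISTATS, 2011.
\bibitem{deb} R.~Deb, Y.~Ban, S.~Zuo, J.~He and A.~Banerjee. Contextual
bandits with online neural regression. ICLR, 2024. arXiv:2312.07145.
\bibitem{hanin} B.~Hanin and M.~Nica. Products of many large random matrices
and gradients in deep neural networks. Comm.\ Math.\ Phys.\ 376, 2020.
\bibitem{kassraie} P.~Kassraie and A.~Krause. Neural contextual bandits
without regret. AISTATS, 2022. arXiv:2107.03144.
\bibitem{salgia} S.~Salgia, S.~Vakili and Q.~Zhao. Provably and practically
efficient neural contextual bandits. arXiv:2206.00099, 2022.
\bibitem{hdp} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge
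University Press, 2018.
\bibitem{neuralucb} D.~Zhou, L.~Li and Q.~Gu. Neural contextual bandits with
UCB-based exploration. ICML, 2020. arXiv:1911.04462.
\bibitem{rofu} Y.~Zhou, S.~Song, H.~Zhang, J.~Zhu, W.~Chen and T.-Y.~Liu.
Regularized OFU: an efficient UCB estimator for non-linear contextual bandit.
arXiv:2106.15128, 2021.
\bibitem{zou} D.~Zou, Y.~Cao, D.~Zhou and Q.~Gu. Stochastic gradient descent
optimizes over-parameterized deep ReLU networks. arXiv:1811.08888, 2018.
\end{thebibliography}

\appendix
\section{Analysis on neural tangent kernel bandit}\label{app:main}

The symbols $O$ and $\Omega$ hide absolute constants that do not depend on
$C$. We write
\[
X\lesssim Y\ \text{ if }\ X\le Q^{O(1)}Y,\qquad\qquad
X\approx Y\ \text{ if }\ \|X-Y\|\lesssim m^{-\Omega(1)} .
\]
The relation $\approx$ is preserved by sums of $\lesssim1$ terms, by factors
of norm $\lesssim1$, and by the map $z\mapsto\sqrt{z_+}$. We have $m\ge Q^C$
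with $C$ chosen last, so each error $\approx0$ can be made smaller than any
fixed power of $1/Q$. The concentration and covering bounds used below are all
in \cite{hdp}.

\medskip\noindent\textbf{The network at initialization.}
Fix an input $x$, and let $W_l$ denote the initial weights. For $1\le l<L$,
the forward pass is
\[
y_0=x,\qquad z_l=W_ly_{l-1},\qquad D_l=\diag\sigma'(z_l),\qquad y_l=D_lz_l .
\]
The backward pass is $v_{L-1}=W_L^\top$ and $v_{l-1}=W_l^\top D_lv_l$ for
$2\le l<L$. The feature vector consists of $L$ blocks:
\begin{equation}\label{eq:grad}
\phi_x=\big(D_1v_1y_0^\top,\ \dots,\ D_{L-1}v_{L-1}y_{L-2}^\top,\ y_{L-1}^\top\big).
\end{equation}
We call the diagonal entries of $D_l$ \emph{gates}. Put
\[
s=m^{0.75},\qquad \tau=m^{-0.8},\qquad \omega=m^{-0.45}.
\]
A diagonal matrix $E_l$ with entries in $[0,1]$ is \emph{admissible} if it
differs from $D_l$ in at most $s$ entries.

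\begin{Lem}\label{lem:init}
With probability at least $1-\exp(-m^{0.05})$, the following hold for all
$1\le l<L$.
\begin{enumerate}
\item[(a)] $1/2\le\|y_l\|\le2$, and $\|W_l\|=O(1)$ if $l\ge2$.
\item[(b)] $\|E_lW_l\cdots E_kW_k\|=O(L)$ for all $2\le k\le l$ and all
admissible $E_k,\dots,E_l$.
\item[(c)] At most $s/2$ entries of $z_l$ lie in $[-\tau,\tau]$.
\item[(d)] $\|v_l\|=O(1)$ and $\|v_l\|_\infty\le\omega$.
\end{enumerate}
\end{Lem}

\begin{proof}
The matrices in the statement are block diagonal, and the two halves of each
vector agree up to sign. So we work in one half, keeping the same notation.
Thus $W_l$ has $n$ rows, with independent $\cN(0,2/n)$ entries.

For a fixed set $\cI\subseteq\{1,\dots,n\}$, let $D_l^{\cI}$ be $D_l$ with the
gates in $\cI$ flipped. Condition on the layers below $l$, suppose that
$y_{l-1}\ne0$, and let $q$ be a vector determined by those layers. Negating
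row $i$ of $W_l$ preserves its law and the value of $(W_lq)_i^2$, and almost
surely flips gate $i$. Hence the $i$-th entry of $D_l^{\cI}$ is a fair coin
independent of $(W_lq)_i^2$, \emph{whether or not $i\in\cI$}. Consequently
\[
\|D_l^{\cI}W_lq\|^2\ \overset{d}{=}\ \|q\|^2\cdot\frac1n\sum_{i\le n}2b_i\zeta_i^2 ,
\]
with independent fair coins $b_i\in\{0,1\}$ and standard Gaussians $\zeta_i$.
By Bernstein's inequality, the average is within $1/L$ of $1$ except with
probability $2e^{-c_1n/L^2}$, where $c_1>0$ is absolute. In that case
\begin{equation}\label{eq:step}
2^{-1/L}\|q\|\le\|D_l^{\cI}W_lq\|\le2^{1/L}\|q\| .
\end{equation}

(a) Apply Eq.~\eqref{eq:step} layer by layer with $\cI=\emptyset$ and
$q=y_{l-1}$. In particular, no $y_l$ vanishes, and almost surely all gates are
$0$ or $1$. The second claim is the standard bound on the norm of a square
Gaussian matrix, which fails with probability $e^{-\Omega(n)}$.

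(b) The norm of the product is convex in each diagonal entry of each $E_j$. It
therefore suffices to treat $E_j=D_j^{\cI_j}$ with $|\cI_j|\le s$. There are
at most $L^2m^{sL}$ choices of $k$, $l$ and these sets. For each such product
$P$ and each fixed unit vector $q$, at most $L$ applications of
Eq.~\eqref{eq:step} give $\|Pq\|\le2$.

Split the coordinates into $O(L^2)$ groups of size at most $c_1n/(4L^2)$. The
unit sphere of each group has a $\frac12$-net with at most
$5^{c_1n/(4L^2)}\le e^{c_1n/(2L^2)}$ points. The probability that (a) holds
but some $P$ has $\|Pq\|>2$ at some net point is at most
\[
L^2m^{sL}\cdot O(L^2)\,e^{c_1n/(2L^2)}\cdot2Le^{-c_1n/L^2}=e^{-\Omega(n/L^2)} .
\]
Otherwise every $P$ has norm at most $4$ on each group. Summing over the
groups with Cauchy--Schwarz gives $\|P\|=O(L)$.

(c) Given lower layers satisfying (a), the entries of $z_l$ are independent
Gaussians of variance $\Omega(1/m)$. The expected number in $[-\tau,\tau]$ is
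$O(m^{1.5}\tau)=O(m^{0.7})\le s/8$. By Hoeffding's inequality, the number in
one half exceeds $s/4$ with probability $e^{-\Omega(\sqrt m)}$.

(d) Condition on hidden layers satisfying the bounds in the proof of (b). Then
$v_l=P^\top w$, where $w\sim\cN(0,I/n)$ and
$P=D_{L-1}W_{L-1}\cdots D_{l+1}W_{l+1}$ (the identity if $l=L-1$). The columns
of $P$ have norm at most $4$, so each entry of $v_l$ is a centred Gaussian of
variance at most $16/n$. Its absolute value exceeds $\omega$ with probability
$e^{-\Omega(m^{0.1})}$. Moreover, $\|v_l\|$ has mean at most $4$ and is
$O(L)$-Lipschitz in $w$. By Gaussian concentration, it exceeds $5$ with
probability $e^{-\Omega(n/L^2)}$.

A union bound over layers and entries completes the proof.
\end{proof}

\noindent\textbf{The network near initialization.}
The next lemma uses no further randomness.

\begin{Lem}\label{lem:lin}
On the event of Lemma~\ref{lem:init}, we have $\|\phi_x\|^2=O(L)$ and,
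uniformly over $\|u\|\le m^{0.05}$,
\[
g_x(u)\approx\phi_x,\qquad F_x(u)\approx\ip{\phi_x}u .
\]
\end{Lem}

\begin{proof}
The first claim follows from Eq.~\eqref{eq:grad}, (a) and (d). The weights at
$u$ are $W_l+\Delta_l$ with $\|\Delta_l\|\le\|u\|/\sqrt m\le\omega$. Primes
denote the two passes for these weights.

\emph{Forward pass.} Write $y_l'-y_l=E_l(z_l'-z_l)$, where the diagonal matrix
$E_l$ holds the difference quotients of $\sigma$, and agrees with $D_l$ where
$z'_l$ and $z_l$ coincide. Its entries lie in $[0,1]$. We show by induction
that $E_l$ and $D_l'$ are admissible and that $\|y_l'\|\le3$. We have
\[
z_l'-z_l=\Delta_ly_{l-1}'+W_l(y_{l-1}'-y_{l-1})
=\sum_{k=1}^{l}(W_lE_{l-1}\cdots W_{k+1}E_k)\,\Delta_ky_{k-1}' ,
\]
where the product is the identity for $k=l$. By (a), (b) and the induction
hypothesis, each product has norm $O(L)$. Hence
\begin{equation}\label{eq:fwd}
\|y_l'-y_l\|\le\|z_l'-z_l\|=O(L^2\omega),
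\end{equation}
with a constant independent of $l$. Thus $\|y_l'\|\le3$, and at most
$O(L^4\omega^2/\tau^2)=O(L^4m^{0.7})\le s/2$ entries of $z_l$ move by more
than $\tau$. By (c), all but $s$ entries keep their strict sign. At those
entries $E_l$ and $D_l'$ agree with $D_l$, which closes the induction.

\emph{Backward pass.} By (d), $\|(D_l'-D_l)v_l\|\le\sqrt s\,\omega=m^{-0.075}$.
We have $v_{L-1}'-v_{L-1}=\Delta_L^\top$ and
\[
v_{l-1}'-v_{l-1}=(D_l'W_l)^\top(v_l'-v_l)+W_l^\top(D_l'-D_l)v_l+\Delta_l^\top D_l'v_l' .
\]
Let $\rho=\max_l\|v_l'-v_l\|$, so that $\|v'_l\|\le O(1)+\rho$. Unrolling the
recursion and using (b) gives $\rho\le O(L^2)(m^{-0.075}+\omega\rho)$. The
last term can be absorbed on the left, so $\rho\lesssim m^{-0.075}$. Therefore
$\|D_l'v_l'-D_lv_l\|\lesssim m^{-0.075}$. Together with Eq.~\eqref{eq:grad}
and Eq.~\eqref{eq:fwd}, this yields $\|g_x(u)-\phi_x\|\lesssim m^{-0.075}$.

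\emph{Function value.} Along the segment from $0$ to $u$, each pre-activation
is continuous and piecewise polynomial. Outside finitely many points, it is
either nonzero or locally identically zero. In both cases the chain rule
through $\sigma$ is valid, whatever the value of $\sigma'(0)$. Since
$F_x(0)=0$,
\[
|F_x(u)-\ip{\phi_x}u|=\Big|\int_0^1\ip{g_x(ru)-\phi_x}{u}\,dr\Big|\lesssim m^{-0.025}.\qedhere
\]
\end{proof}

\noindent\textbf{From ROFU to LinUCB.}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Since $R_T\le T$, we may assume $\bar\gamma\le T$, and hence $\nu\le T$. Except
with probability $TK\exp(-m^{0.05})+\delta/2\le\delta$, Lemma~\ref{lem:init}
holds for all inputs and $|\xi_t|\le\nu\sqrt{2\log(4T/\delta)}$ for all $t$.
We work on this event and assume Eq.~\eqref{eq:K}.

Fix $0\le t<T$, and write $V=V_t$, $\bar u=\bar u_t$ and
$u_t=\sqrt m(\theta_t-\theta_0)$. Then
\[
|r_i|\lesssim1,\qquad \lambda I\preceq V\preceq(\lambda+O(TL))I,\qquad \|\bar u\|\lesssim1 .
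\]
Lemma~\ref{lem:lin} applies to every $u$ with $\|u\|\lesssim1$.

\emph{Step 1: the trained parameters.} Gradient descent starts at $u^{(0)}=0$
and maps $u$ to $u-\beta m\nabla_u\cL_t$. On the ball
$\|u-\bar u\|\le\|\bar u\|+1$, Lemma~\ref{lem:lin} gives
\begin{equation}\label{eq:gd}
\tfrac12\nabla_u\cL_t=\sum_{i\le t}(F_i(u)-r_i)g_i(u)+\lambda u
\ \approx\ \sum_{i\le t}(\ip{\phi_i}u-r_i)\phi_i+\lambda u=V(u-\bar u).
\end{equation}
Let $\varepsilon\approx0$ be the supremum of the error on this ball; in
particular $\varepsilon/\lambda\le1$. For small $c$ we have
$2\beta m\|V\|\le1$. A step from a point of the ball therefore satisfies
$\|u^{(j+1)}-\bar u\|\le(1-2\beta m\lambda)\|u^{(j)}-\bar u\|+2\beta m\varepsilon$.
By induction, all iterates stay in the ball and
\[
\|u^{(j)}-\bar u\|\le(1-2\beta m\lambda)^j\|\bar u\|+\varepsilon/\lambda .
\]
If $J\ge\log m/(\beta m\lambda)$, the first term is at most $m^{-2}\|\bar u\|$
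at $j=J$. If instead $u_t=u^{(J)}$ is stationary, Eq.~\eqref{eq:gd} gives
$\|u_t-\bar u\|\le\varepsilon/\lambda$. In both cases $u_t\approx\bar u$.

\emph{Step 2: the exploration factor.} By Step~1 for the earlier rounds,
\[
\tilde Z_t=\lambda I+\sum_{i\le t}g_i(u_{i-1})g_i(u_{i-1})^\top\approx V .
\]
All eigenvalues of both matrices are at least $\lambda$, and only the largest
$t$ can exceed $\lambda$. By Weyl's inequality, their log-determinants differ
by at most $t\|\tilde Z_t-V\|/\lambda\approx0$. So Eq.~\eqref{eq:gamma} and
Eq.~\eqref{eq:bar} give
$\gamma_t\approx\alpha'_t:=\alpha_t+\kappa_t\in[\alpha_t,\bar\gamma]$. In
particular $\gamma_t\lesssim1$.

\emph{Step 3: the index.} Evaluate all gradients at $u_t$, and put
\[
Z=\lambda I+\sum_{i\le t}g_ig_i^\top\approx V,\qquad
\tilde r_i=r_i-F_i(u_t)+\ip{g_i}{u_t}\approx r_i .
\]
Then $Z^{-1}-V^{-1}=Z^{-1}(V-Z)V^{-1}\approx0$. Up to an additive constant,
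the objective in Eq.~\eqref{eq:rofu} is
\[
\ip{g_x}u-\frac1{2\gamma_t^2}\Big(\sum_{i\le t}(\ip{g_i}u-\tilde r_i)^2+\lambda\|u\|^2\Big).
\]
Its maximizer is
\[
\hat u=Z^{-1}\Big(\sum_{i\le t}\tilde r_ig_i+\gamma_t^2g_x\Big)\approx\bar u+\gamma_t^2V^{-1}\phi_x .
\]
Thus $\|\hat u\|\lesssim1$. By Lemma~\ref{lem:lin} and Step~1,
$F_x(u_t)\approx\ip{\phi_x}{\bar u}$ and
$F_x(\hat u)-F_x(u_t)\approx\gamma_t^2\|\phi_x\|_{V^{-1}}^2$. Hence
\[
\OFU_t(x)\approx\ip{\phi_x}{\bar u}+\alpha'_t\|\phi_x\|_{V^{-1}},
\]
uniformly in $t$ and $x$. For large $C$ the error is at most $1/(2T)$, and
Proposition~\ref{prop:lin} gives the regret bound.
\end{proof}

\section{Analysis on the infinite-width kernel}\label{app:H}

We use the convergence of the NTK at initialization, restated for $L-1$ hidden
layers.

\begin{Fact}[{\cite[Theorem 3.1]{arora}}]\label{fact}
Consider a ReLU network with scalar output, $L-1$ hidden layers of width $n$
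and independent $\cN(0,1)$ weights, in which each activation is multiplied by
$\sqrt{2/n}$. Let $\varepsilon>0$, $\delta'\in(0,1)$ and
$n\ge C'L^6\varepsilon^{-4}\log(L/\delta')$, where $C'$ is an absolute
constant. For fixed unit inputs $x,x'$, with probability at least $1-\delta'$,
the inner product of the two parameter gradients is within $L\varepsilon$ of
$\Theta^{(L)}_{xx'}$.
\end{Fact}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Write each input as $x=(\bar x,\bar x)/\sqrt2$; the map $x\mapsto\bar x$
preserves inner products. Run the network of Fact~\ref{fact} on $\bar x$, with
weights $\sqrt{n/2}\,B_l$ and $\sqrt n\,w$. Let $\bar y_l$ be its scaled
activations, and let $\bar b_l$ be the gradient of its output with respect to
the pre-activations of layer $l$. The forward and backward recursions give
\[
y_l=(\bar y_l,\bar y_l)/\sqrt2,\qquad D_lv_l=(\bar b_l,-\bar b_l)/\sqrt2 .
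\]
By Eq.~\eqref{eq:grad}, $G$ is exactly the Gram matrix of that network's
gradients. Apply Fact~\ref{fact} to all pairs of inputs, with
$\varepsilon=\lambda_0/(2LTK)$ and $\delta'=\delta/(TK)^2$. With probability
at least $1-\delta$, we obtain $\|G-\Theta^{(L)}\|\le\lambda_0/2$.

The Schur product theorem gives $0\preceq\Sigma^{(L)}\preceq\Theta^{(L)}$, so
$H\preceq\Theta^{(L)}\preceq2H$. Since $\lambda_0I\preceq H$, it follows that
$H/2\preceq G\preceq3H$. Therefore $G\succ0$,
\[
\bh^\top G^{-1}\bh\le2\bh^\top H^{-1}\bh\le S^2,\qquad
\log\det(I+G/\lambda)\le3\log\det(I+H/\lambda)\le\Gamma .
\]
This is Eq.~\eqref{eq:K}, and part (i) gives the regret bound.
\end{proof}

\end{document}
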